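# How Much Memory Does It Take to Cluster a Time-Varying Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time-varying graph the clusters may be visible only in the dynamics, while each snapshot by itself is pure noise. An algorithm must then remember something about one snapshot in order to learn from the next. We determine how much it must remember. For Markov label sequences, exact recovery of $n$ nodes with $S$ bits of memory and $T$ snapshots has a sharp threshold at $ST=n\log_2 n/(2\Gamma_*)$, where $\Gamma_*$ is a single-letter function of the two transition kernels. Below the threshold, every algorithm succeeds with polynomially small probability. Above it, a polynomial-time algorithm succeeds, for growing $T$ and memory ranging from polylogarithmic to nearly quadratic. If edges flip with probability $p$ within clusters and $q$ across clusters, then $\Gamma_*=(p-q)^2/[4pq(1-p)(1-q)]$.

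## 1 Introduction

Graph clustering usually relies on nodes in the same cluster interacting more often. When a graph is observed over time, the clusters may instead differ in how their interactions change. Lim, Chen and Xu [1] model this by attaching a Markov chain of labels to each pair of nodes. In their example [1, Appendix A.3], the in-cluster and cross-cluster chains have the same stationary distribution, so a single snapshot says nothing about the clusters. Their algorithm nevertheless recovers the clusters, by accumulating the log-likelihood ratios of the transitions of every pair.

To see a transition, one has to remember the previous label. Their method therefore carries order $n^2$ bits from each snapshot to the next. We ask whether this is necessary, and what should be remembered when less memory is available.

We show that memory and snapshots trade off in inverse proportion, and we find the exact constant. The KL and Rényi divergences that govern the unconstrained problem are replaced by a measure of evidence per stored bit. The difference can be large: for slowly changing graphs, the divergence per snapshot tends to zero while the evidence per bit need not.

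### 1.1 Related work

Avrachenkov, Dreveton and Leskelä [2] give sharp recovery thresholds for general and temporal block models with unlimited memory. Memory-limited clustering of a static graph is studied in [3], and adaptive sampling of pairs in [4]. Memory–sample lower bounds for correlations and planted structures appear in [5, 6]. These concern independent samples and do not give sharp constants.

With two snapshots, our problem resembles hypothesis testing under a communication constraint [7, 8, 9]; see [10] for recent work. The numerator of our constant is the divergence minimization in Han's bound [8], and the denominator is a Wyner–Ziv rate [11]. For a single test, combining the two introduces a binning error that limits the exponent [9]. In clustering, many tests share one message and this loss disappears. As a result, we obtain matching bounds for general pairs of kernels.

The closest work is that of Hadar, Liu, Polyanskiy and Shayevitz [12], who estimate a single correlation $\rho$ from $k$ communicated bits. They place the local risk asymptotically between $(1-|\rho|)^2/(2k\log 2)$ and $(1-\rho^2)^2/(2k\log 2)$, and these agree only at $\rho=0$. We borrow their device of selecting an atypical set of coordinates and binning its index. Guessing first and confirming afterwards follows Yamamoto and Itoh [13]. Conditioning on success to obtain a strong converse follows Tyagi and Watanabe [14].

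## 2 Problem setup

There are $n$ nodes, whose cluster indices $\sigma_1,\dots,\sigma_n$ are independent and uniform on $\{1,\dots,r\}$, with $r\ge2$. Let $\mu\neq\nu$ be transition kernels on a finite label set $\mathcal L$, with a common stationary distribution $\pi$ and all entries at least $p_0>0$.

Given $\sigma$, each pair $e$ carries an independent stationary Markov chain $L_e^{(1)},L_e^{(2)},\dots$. Its kernel is $\mu$ for an in-cluster pair and $\nu$ for a cross-cluster pair. Every snapshot $L^{(t)}$ thus has i.i.d. entries with law $\pi$, regardless of $\sigma$.

We keep $r$, $\mathcal L$ and $p_0$ fixed. The kernels are known and may depend on $n$. We write
$$\delta=\max_{x,y}|\mu(y|x)-\nu(y|x)|,$$
which may tend to zero. Logarithms are natural unless marked.

An *algorithm with $S\ge1$ bits* has a state in $\{0,1\}^S$. At time $t$ it reads its state and all of $L^{(t)}$, performs any randomized computation, and overwrites the state. Only the state survives to time $t+1$. It may also append cluster indices to a write-only tape of length $n$. It *succeeds with $T$ snapshots* if the tape describes the true partition by time $T$.

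## 3 Main results

Let $(P,Q)$ be $(\mu,\nu)$ or $(\nu,\mu)$. For distributions $a,b$ on $\mathcal L$, define
$$G_Q(a,b)=\min_{\kappa:\,a\kappa=b}D(\kappa\|Q|a),\qquad R_P(a)=D(a\|\pi)-D(aP\|\pi).$$
Here $\kappa$ ranges over kernels, and $D(\kappa\|Q|a)=\sum_x a(x)D(\kappa(\cdot|x)\|Q(\cdot|x))$. Set
$$\Gamma(P\|Q)=\sup_{a\ne\pi}\frac{G_Q(a,aP)}{R_P(a)},\qquad 
\Gamma_*=\max\Big\{\Gamma(\mu\|\nu),\ \frac{\Gamma(\nu\|\mu)}{r-1}\Big\},\qquad T_*=\frac{n\log_2 n}{2\Gamma_*S}.$$

To interpret the ratio, select a sparse set of pairs whose current labels have empirical distribution $a$. Under $P$, their next labels have distribution $aP$. Under $Q$, this is a large deviation costing $G_Q(a,aP)$ per pair. Describing the set to someone who sees the next snapshot costs $R_P(a)$ nats per pair. Lemma 1 shows that $\Gamma_*\asymp\delta^2$.

### 3.1 An optimal algorithm

**Theorem 1.** *Suppose that $\delta\ge n^{-O(1)}$, that $\log^8 n\le S\le n^2/\log^8 n$, and that $T_*\to\infty$. For every fixed $\epsilon>0$, there is a polynomial-time algorithm with $S$ bits that succeeds with $(1+\epsilon)T_*$ snapshots with probability $1-o(1)$.*

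The algorithm cheaply guesses the cluster of each node, and spends almost all of its time confirming the guesses. It scores the selected transitions with weights of the form
$$w(x,y)=\phi(y)-\log\sum_{y'}Q(y'|x)e^{\phi(y')}.\tag{1}$$
These split into a function of the old label and a function of the new label, so individual old labels need not be stored.

The selected set is decoded using the next snapshot. Almost all guesses are right, so decoding succeeds even at the nodes whose guesses are wrong. The two terms in $\Gamma_*$ correspond to confirming a node's own cluster and to excluding the other $r-1$.

### 3.2 A matching converse

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $\alpha>0$ such that, for all large $n$, any algorithm with $S$ bits and $T\le(1-\epsilon)T_*$ snapshots succeeds with probability at most $n^{-\alpha}$.*

This holds for all $S$ and $\delta$, and with unlimited computation. The proof even allows the algorithm to reread all its earlier states. We do not determine the sharp constant when $T$ is bounded or $S\asymp n^2$.

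## 4 Consequences and applications

### 4.1 Quadratic memory is necessary

When $\delta^2\le(\log n)/n$, the optimal number of snapshots with unlimited memory has order $\log n/(n\delta^2)$ [2]. By Theorem 2, attaining this order requires $S=\Omega(n^2)$.

### 4.2 Flipping edges

**Corollary 1.** *Suppose there are two labels, and at each step the label flips with probability $p$ within clusters and $q$ across clusters. Then, for every $r$, Theorems 1 and 2 hold with*
$$\Gamma_*=\Gamma(\mu\|\nu)=\Gamma(\nu\|\mu)=\frac{(p-q)^2}{4pq(1-p)(1-q)}.$$

The example in [1] has $q=\frac12$ and $p=\frac12+\delta$. Its threshold is
$$ST=\frac{1-4\delta^2}{8\delta^2}\,n\log_2 n .$$

For a slowly changing graph, take $p=2q$ with $q$ a small constant. As $q\to0$, the KL divergence of a transition vanishes, but $\Gamma_*\to1/8$. The threshold therefore tends to $ST=4n\log_2 n$.

### 4.3 Memoryless cross-cluster labels

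If $\nu(y|x)=\pi(y)$, then $G_\nu(a,b)=D(b\|\pi)$ by convexity. Hence
$$\Gamma(\mu\|\nu)=\frac{s^*}{1-s^*},\qquad s^*=\sup_{a\neq\pi}\frac{D(a\mu\|\pi)}{D(a\|\pi)}.$$
The same expression arises in secret key generation [15].

The other term in $\Gamma_*$ can be the larger one. Take three labels, with $\mu(x|x)=p\le 1/4$ and $\mu(y|x)=(1-p)/2$ for $y\ne x$. Since $s^*$ is at most the Dobrushin coefficient [16], we have $\Gamma(\mu\|\nu)\le1$. A point mass $a$ gives $\Gamma(\nu\|\mu)\ge D(\pi\|\mu(\cdot|x))/\log 3$, which diverges as $p\to0$. For small $p$, the memory is thus best spent on cross-cluster pairs, although their labels are i.i.d. noise.

# Appendices

Appendix A collects the properties of $G$ and $R$. The remaining appendices prove the results of the main text.

## A Preliminaries

Write $G(a)=G_Q(a,aP)$ and $R(a)=R_P(a)$, and let $\|\cdot\|$ be the $\ell_1$ norm. Implied constants in this section depend only on $|\mathcal L|$ and $p_0$. Define
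$$\Phi(a,\phi)=\sum_y (aP)(y)\phi(y)-\sum_x a(x)\log\sum_y Q(y|x)e^{\phi(y)}.$$

The first lemma gives estimates that are uniform as $\delta\to0$.

**Lemma 1.**

1. *We have $G(a)=\max_\phi\Phi(a,\phi)$, with a maximizer satisfying $\|\phi\|_\infty^2\lesssim G(a)$. The minimum defining $G(a)$ is attained by a kernel $\kappa^*$ with entries at least $p_0^3$.*
2. *We have $G(a)\lesssim\delta^2\|a-\pi\|^2$ and $p_0D(a\|\pi)\le R(a)\le D(a\|\pi)$. Moreover, $\Gamma(P\|Q)\asymp\delta^2$.*
3. *For each $\epsilon\in(0,1)$ there is $\zeta=\zeta(\epsilon,p_0,|\mathcal L|)>0$ such that some $a$ satisfies $\|a-\pi\|\ge\zeta$ and $G(a)\ge(1-\epsilon)\Gamma(P\|Q)R(a)$.*

The second lemma extends the inequality $G\le\Gamma R$ to transitions that do not exactly follow $P$. Let $P^{\leftarrow}(x|y)=\pi(x)P(y|x)/\pi(y)$.

**Lemma 2.** *For each $\epsilon>0$ there is $\Lambda=\Lambda(\epsilon,p_0,|\mathcal L|)\ge1$ with the following property. Let $X\sim a$, let $Y$ be drawn from $\kappa(\cdot|X)$, and put*
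$$f=D(\kappa\|P|a),\qquad \rho=\mathbb E\log\frac{\Pr(X|Y)}{P^{\leftarrow}(X|Y)}.$$
*Then $G_Q(a,a\kappa)\le(1+\epsilon)\Gamma(P\|Q)\rho+\Lambda f$.*

### A.1 Proof of Lemma 1

*Part 1.* The function $\Phi(a,\cdot)$ is unchanged by adding constants, and it is at most $\log(1/p_0)-p_0(\max\phi-\min\phi)$. It therefore has a maximizer.

Let $\kappa_\phi(y|x)\propto Q(y|x)e^{\phi(y)}$. For all $\phi$ and all $\kappa$ with $a\kappa=aP$,
$$D(\kappa\|Q|a)=D(\kappa\|\kappa_\phi|a)+\Phi(a,\phi).$$
At a maximizer, the first-order condition is $a\kappa_\phi=aP$. This proves the duality, with $\kappa^*=\kappa_\phi$.

For all $x,x'$ we have $\kappa^*(y|x)\ge p_0^2\kappa^*(y|x')$. Averaging over $x'\sim a$ gives $\kappa^*\ge p_0^3$.

Choose $x$ with $a(x)\ge1/|\mathcal L|$, and normalize so that $\phi=\log(\kappa^*(\cdot|x)/Q(\cdot|x))$. Pinsker's inequality gives $\|\phi\|_\infty^2\lesssim G(a)$.

*Part 2.* By Jensen's inequality and $\pi P=\pi Q$,
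$$G(a)\le(a-\pi)(P-Q)\phi\lesssim\delta\|a-\pi\|\sqrt{G(a)}.$$

Next, write $P(y|x)=p_0\pi(y)+(1-p_0)P'(y|x)$, where the kernel $P'$ preserves $\pi$. Convexity and data processing give $D(aP\|\pi)\le(1-p_0)D(a\|\pi)$. This proves the bounds on $R$. In particular, $R(a)\asymp\|a-\pi\|^2$ and $\Gamma(P\|Q)\lesssim\delta^2$.

A point mass at a suitable $x$ has $G=D(P(\cdot|x)\|Q(\cdot|x))\ge2\delta^2$ and $R\le\log(1/p_0)$. This gives the lower bound.

*Part 3.* Choose $a\ne\pi$ with $G(a)\ge(1-\epsilon/2)\Gamma(P\|Q)R(a)$. Suppose $\|a-\pi\|<\zeta\le p_0$, since otherwise we are done. Put $\lambda=\zeta/\|a-\pi\|$ and $a'=\pi+\lambda(a-\pi)$.

The maximizer $\phi$ for $a$ satisfies $\lambda\|\phi\|_\infty\lesssim\zeta$. Taylor expansion gives
$$\Phi(a',\lambda\phi)=\lambda^2\Big[(a-\pi)(P-Q)\phi-\tfrac12\sum_x\pi(x)\mathrm{Var}_{Q(\cdot|x)}\phi+O(\zeta\|\phi\|_\infty^2)\Big].$$
The bracket is also an expansion of $\Phi(a,\phi)=G(a)$. Hence $G(a')\ge\lambda^2G(a)(1-O(\zeta))$.

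Expanding $R$ about $\pi$ similarly gives $R(a')=\lambda^2R(a)(1+O(\zeta))$. So $a'$ has the required properties for small $\zeta$. ∎

### A.2 Proof of Lemma 2

We may assume $\epsilon$ is small, and we let $C$ depend on $\epsilon$. If the distributions $u,v$ have entries at least $p_0^3$, then every distribution $u'$ satisfies
$$D(u'\|v)=D(u\|v)+\sum(u'-u)\log\frac uv+D(u'\|u)\le(1+\epsilon)D(u\|v)+C\|u'-u\|^2.\tag{2}$$
Here we use $\|\log(u/v)\|_\infty^2\lesssim D(u\|v)$ and $D(u'\|u)\lesssim\|u'-u\|^2$.

Let $b=aP$ and $b'=a\kappa$, so that $\|b'-b\|^2\le2f$.

If $\|b'-b\|\le p_0^3$, then $\kappa^*(\cdot|x)+b'-b$ is a kernel carrying $a$ to $b'$. Applying (2) to each row gives
$$G_Q(a,b')\le(1+\epsilon)G(a)+Cf.$$
Otherwise, the same bound holds because $G_Q(a,b')\le\log(1/p_0)\le Cf$.

The chain rule gives $D(a\|\pi)+f=D(b'\|\pi)+\rho$. Therefore
$$R(a)\le\rho+D(b'\|\pi)-D(b\|\pi)\overset{(a)}\le\rho+\epsilon D(b\|\pi)+Cf\overset{(b)}\le\rho+\frac{\epsilon}{p_0}R(a)+Cf,$$
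where (a) is (2), and (b) uses data processing and Lemma 1.

Combine these bounds with $G(a)\le\Gamma(P\|Q)R(a)$ and $\Gamma(P\|Q)\lesssim1$, and rescale $\epsilon$. ∎

## B Proof of Theorem 1

In this section we construct an algorithm that uses $(1+O(\epsilon))T_*$ snapshots for small $\epsilon$. The constant in $O(\epsilon)$ is absolute. Other implied constants may depend on $\epsilon$ and the fixed parameters.

Let $(P,Q,j)=(\mu,\nu,1)$ if $\Gamma_*=\Gamma(\mu\|\nu)$, and $(P,Q,j)=(\nu,\mu,r-1)$ otherwise. Thus $\Gamma_*=\Gamma(P\|Q)/j$.

### B.1 Weights and codes

Take $a$ from Lemma 1(3), with its maximizer $\phi$, and abbreviate $G=G(a)$ and $R=R(a)$. Then $G\asymp\delta^2$ and $R\asymp1$.

The weight (1) satisfies $|w|\lesssim\delta$ and
$$\sum_yQ(y|x)e^{w(x,y)}=1,\qquad \sum_yP(y|x)e^{w(x,y)}=1+O(\delta^2),\tag{3}$$
since the difference of these sums is $\sum_y(P-Q)(y|x)(e^{w(x,y)}-1)$. By Taylor expansion, $w(x,\cdot)$ has mean $O(\delta^2)$ under both kernels. Its mean $g(x)$ under $P(\cdot|x)$ satisfies $\sum_xa(x)g(x)=G$.

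**Lemma 3.** *Fix $0<\theta\le p_0/2$ and $\eta>0$. There are a length $N$, a randomized encoder mapping $X\in\mathcal L^N$ to a vector $U\in\{0,1\}^N$ and a message $M$, and a decoder $\hat U(M,Y)$ with the following properties. If the $(X_i,Y_i)$ are i.i.d. with law $\pi(x)P(y|x)$, then:*

1. *$M$ occupies at most $N(\theta R+C_0\theta^2+\eta)$ nats, where $C_0=C_0(p_0,|\mathcal L|)$;*
2. *$|\Pr(U_i=1,X_i=x)-\theta a(x)|\le\eta$ for all $i,x$;*
3. *$\Pr(\hat U\ne U)\le\eta$.*

*The code can be taken from a finite list depending only on $\theta,\eta,p_0,\mathcal L$.*

*Proof.* Consider the test channel $\Pr(U=1|X=x)=\theta a(x)/\pi(x)$, and put $a_0=(\pi-\theta a)/(1-\theta)$. Then
$$I(U;X)-I(U;Y)=\theta R(a)+(1-\theta)R(a_0)\le\theta R+C_0\theta^2 .$$

We use the Wyner–Ziv construction [11] in the following form. At any rate above $I(U;X)-I(U;Y)$, there are codes for which, with probability tending to one, the decoder recovers the encoder's codeword and the joint type of that codeword with $X$ is arbitrarily close to the test law.

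Apply such a code after a uniformly random cyclic shift, and include the shift in $M$. For large $N$, all three inequalities hold strictly. They then persist in a neighborhood of $(P,a)$, and compactness gives the finite list. ∎

We also need an outer code. For each $\eta_1>0$ there is $\eta_2>0$ such that binary linear codes of all large lengths, with redundancy fraction at most $\eta_1$, correct a fraction $\eta_2$ of errors in polynomial time. Shortened Justesen codes [17] have this property. The syndrome of a vector then allows us to recover it from any copy with at most that fraction of errors.

Choose $\theta$, then $\eta_1$, and then $\eta\le\eta_2/3$, as sufficiently small constants. The messages and the syndrome together then cost at most $(1+\epsilon)\theta R$ nats per coordinate, and
$$\mathbb E[U_ig(X_i)]\ge(1-\epsilon)\theta G.\tag{4}$$

### B.2 Probes and anchors

Set $d=\delta^{-2}\log n$ and $m_0=\lfloor\sqrt S/\log n\rfloor$, so that $T_*\asymp nd/S$. The hypotheses allow us to choose $k$ with
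$$\log d+\log^{3/4}n+S/n\ \ll\ k\ \ll\ \min\{d,m_0\}.$$
Put $m=\lfloor S/k\rfloor$. Then $m\ge\log^4n$, $k\ll m\ll n$, and $m\log d=o(S)$.

A *probe* of a pair reads its next two labels $x,y$ and returns $\log(\mu(y|x)/\nu(y|x))$. It uses $O(1)$ bits and returns a value of size $O(\delta)$. We store sums of probes as transition counts.

Given the past, each value of $x$ has probability at least $p_0$. The conditional mean of a probe is therefore of order $\delta^2$, positive within clusters and negative across them. By Azuma's inequality, a sum of $q$ probes of the same kind has the wrong sign with probability at most $e^{-cq\delta^2}$.

The first $m_0$ nodes are the *anchors*. To cluster them we use [1, Theorem 1], in the following form. Suppose the pairs of $m_0$ nodes have independent weights, with one law within clusters and another across. Let the weights be bounded by $b$, have variance at most $v$, and let the smallest cluster have size $K$. If the in-cluster mean and the negative of the cross-cluster mean both exceed
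$$C\big(b\log m_0+\sqrt{m_0v\log m_0}\big)/K,$$
then a convex program recovers the partition with probability at least $1-m_0^{-10}$.

Probe each anchor pair $q_0=\lceil\log^2n/(m_0\delta^2)\rceil$ times. Put $\tau^2=q_0\delta^2$, so that $\log^2n/m_0\le\tau^2\le2$. Each sum has mean of order $\pm\tau^2$ and variance $O(\tau^2)$. By Azuma's inequality, clipping it at $\pm\tau\log n$ changes its mean by $n^{-\omega(1)}$.

We have $m_0\gtrsim\log^3n$, and $K\asymp m_0$ with high probability, so the cited condition holds. This stage uses $O(m_0^2\log n)=o(S)$ bits and $O(1+d\log^2n/\sqrt S)=o(T_*)$ snapshots. We store and output the anchor partition, and assume from now on that it is correct.

To *classify* a further node with parameter $q=O(d)$, make $q$ probes from it to each anchor cluster and choose the cluster with the largest sum. The error probability is at most $re^{-cq\delta^2}$. For $u\le m$ nodes, we can run order $\min\{m_0,S/u\}$ probes per node at once. The number of snapshots needed is therefore
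$$O(1+q/m_0+uq/S).\tag{5}$$

### B.3 The algorithm

Process the remaining nodes in consecutive batches of size $m$.

**Step 1: guess.** Classify the batch with $q=\lceil d/\sqrt{\log n}\rceil$. Keep $m'=(1-o(1))m/r$ nodes from each guessed class, where $m'$ is a multiple of $2N$. Abort if a class is too small.

**Step 2: confirm.** Form a graph $\mathcal H$ on the kept nodes by a fixed rule.

- If $P=\mu$, use $h$ disjoint perfect matchings inside each class.
- If $P=\nu$, use $h$ disjoint perfect matchings between each two classes.

Each node then has $j$ *groups* of $h$ incident pairs, one group for each class to which it is joined. The total number of pairs is $|\mathcal H|=rm'jh/2$. Take the largest $h$ with
$$(1+\epsilon)\theta R\,|\mathcal H|\le(1-\epsilon)S\log2.$$
Then $h\asymp k\ll m'$, so the matchings exist. Cut each matching into blocks of $N$ pairs.

At time $t$, encode the labels of every block by Lemma 3, obtaining $U^{(t)}\in\{0,1\}^{\mathcal H}$. Store the messages and the syndrome of $U^{(t)}$. At time $t+1$, decode the blocks using the new snapshot, and correct the result using the syndrome. Do this for
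$$T_1=\Big\lceil\frac{(1+2\epsilon)\log n}{(1-\epsilon)\theta Gh}\Big\rceil\asymp\frac dk$$
consecutive transitions. For each group, compute the score
$$Z=\sum_t\sum_{e\in\text{group}}U_e^{(t)}\,w\big(L_e^{(t)},L_e^{(t+1)}\big).$$
Accept a node if all its $j$ scores are at least $(1+\epsilon)\log n$.

**Step 3: repair.** Classify every node of the batch that was not accepted, using $q=\lceil Cd\rceil$, where $C$ makes the error probability at most $n^{-2}$. Output the batch.

A final incomplete batch goes directly to Step 3.

By (1), each score is determined by separate counts of the selected old labels and the selected new labels. Since $hT_1=O(d)$, these counts take $O(m\log d)=o(S)$ bits in total. The guesses, anchors and clocks also take $o(S)$ bits, so the memory bound holds.

All steps take polynomial time. The pair $(a,\phi/\delta)$ is needed only to constant accuracy and can be chosen from a finite grid.

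### B.4 Analysis

Fix a full batch. Condition on the earlier nodes, the chains among them, and the randomness already used. This fixes the starting time and reveals nothing about the batch.

*The guesses.* The pairs consisting of a node's true index and its guess are independent across the batch. Each guess is wrong with probability $O(e^{-c\sqrt{\log n}})$. Since $m\ge\log^4n$, we can choose $m'$ so that Step 1 aborts with probability $n^{-\omega(1)}$.

Each guessed value has probability $1/r+o(1)$. Given all the guesses, the nodes are therefore still wrong independently, each with probability at most $p_1=O(e^{-c\sqrt{\log n}})$.

Let $\xi=\log^{-1/8}n$. A given group leads to more than $\xi h$ wrong neighbors with probability at most $2^hp_1^{\xi h}$. This is $n^{-\omega(1)}$ because $h\gg\log^{3/4}n$.

Condition on indices and guesses for which no group does so. The chains on $\mathcal H$ have not been used, so they remain independent and stationary.

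*Decoding.* At most $2\xi|\mathcal H|$ pairs have a wrong endpoint, so only a fraction $o(1)$ of the blocks contain such a pair. All other blocks follow $P$. At a given time they fail independently, each with probability at most $\eta_2/3$.

By Hoeffding's inequality, the outer code recovers $U^{(t)}$ except with probability $e^{-\Omega(S)}$. There are polynomially many time steps. It therefore suffices to analyze the scores defined with the true $U^{(t)}$.

*Wrong guesses are rejected.* A wrongly guessed node $v$ has a group in which every pair leading to a correctly guessed neighbor follows $Q$. If $P=\mu$, this is its only group. If $P=\nu$, it is the group leading to class $\sigma_v$.

Given everything up to time $t$, including $U^{(t)}$, the next labels are independent. Applying (3) at successive times gives
$$\mathbb Ee^Z\le\exp\big(O(\delta^2\xi hT_1)\big)=n^{o(1)}.$$
Thus $v$ is accepted with probability at most $n^{-1-\epsilon+o(1)}$. A union bound over all nodes, including the errors of Step 3, shows that the output is correct with probability $1-o(1)$.

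*Most correct guesses are accepted.* For a group of a correctly guessed node,
$$Z=\sum_t\sum_eU_e^{(t)}g\big(L_e^{(t)}\big)+O(\delta^2\xi hT_1)+Z',$$
where $Z'$ is a sum of martingale differences with variance $O(\delta^2hT_1)=O(\log n)$. The middle term is $o(\log n)$.

By (4), the double sum has mean at least $(1+2\epsilon)\log n$. For fixed $t$, its $h$ terms lie in different blocks. They are independent, because the snapshot is i.i.d. whatever $\sigma$ is. By the triangle inequality over $t$, the standard deviation of the double sum is $O(T_1\sqrt h\,\delta^2)=o(\log n)$.

Chebyshev's inequality shows that the node is accepted with probability $1-o(1)$. Step 3 therefore receives $o(m)$ nodes in expectation.

*The number of snapshots.* By (5), Steps 1 and 3 take $o(d/k)$ snapshots per full batch in expectation. By Markov's inequality, their total is $o(T_*)$ with probability $1-o(1)$. The incomplete batch takes $O(d/k)=o(T_*)$ snapshots.

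Finally, $h$ and $T_1$ both tend to infinity, so the total time spent in Step 2 is at most
$$\frac nm(T_1+1)\le(1+O(\epsilon))\,\frac{n\log n}{2S\log2}\cdot\frac{jR}{G}\le(1+O(\epsilon))T_*.\qquad∎$$

## C A general theorem and the proof of Theorem 2

In this section we show that any record of the snapshots can be divided among the pairs, in such a way that each pair supplies evidence at most in proportion to its share. One division works for all alternatives simultaneously.

A *record* is a sequence with $\Pi_0$ empty and $\Pi_t=(\Pi_{t-1},\psi_t(\Pi_{t-1},L^{(t)}))$, for deterministic maps $\psi_t$. Let $\mathbb P_\sigma$ be the law of the snapshots given $\sigma$. Write $P_e$ and $P'_e$ for the kernels of the pair $e$ under $\sigma$ and $\sigma'$.

**Theorem 3.** *Suppose $\Pi_T$ takes at most $e^B$ values. Fix $\sigma$ and an event $\mathcal E$ determined by $\Pi_T$, with $\gamma=\mathbb P_\sigma(\mathcal E)>0$. There are numbers $B_e\ge0$ with $\sum_eB_e\le B+\log(1/\gamma)$ such that, for every $\sigma'$ and $\epsilon>0$,*
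$$\log\frac1{\mathbb P_{\sigma'}(\mathcal E)}\le(1+\epsilon)\sum_{e:\,P_e\ne P'_e}\Gamma(P_e\|P'_e)\,B_e+\Lambda\log\frac1\gamma,\tag{6}$$
*where $\Lambda$ is the constant of Lemma 2.*

### C.1 Proof of Theorem 3

All expectations and entropies are taken under $\tilde{\mathbb P}=\mathbb P_\sigma(\cdot\,|\mathcal E)$. Put
$$A_t=\mathbb E\log\frac{\tilde{\mathbb P}(L^{(t)}|\Pi_{t-1})}{\prod_e\pi(L_e^{(t)})},\qquad 
F_t=\mathbb E\log\frac{\tilde{\mathbb P}(L^{(t+1)}|\Pi_t,L^{(t)})}{\prod_eP_e(L_e^{(t+1)}|L_e^{(t)})}.$$
These quantities are nonnegative. By the chain rule and the fact that conditioning reduces entropy,
$$A_1+\sum_{t<T}F_t\le D(\tilde{\mathbb P}\|\mathbb P_\sigma)=\log(1/\gamma).\tag{7}$$

*The shares.* Fix an order on the pairs. For $t<T$, write $X=L^{(t)}$ and $Y=L^{(t+1)}$, and define
$$B_{t,e}=\mathbb E\log\frac{\tilde{\mathbb P}(X_e|\Pi_t,Y,X_{>e})}{P_e^{\leftarrow}(X_e|Y_e)}\ge0,\qquad B_e=\sum_{t<T}B_{t,e}.$$
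Then
$$\sum_eB_{t,e}\overset{(a)}=\mathbb E\log\frac{\tilde{\mathbb P}(X|\Pi_t,Y)}{\prod_eP^{\leftarrow}_e(X_e|Y_e)}\overset{(b)}=A_t+H(\Pi_t|\Pi_{t-1})+F_t-A_{t+1}.$$
Here (a) is the chain rule. Step (b) uses Bayes' rule and $I(X;\Pi_t|\Pi_{t-1})=H(\Pi_t|\Pi_{t-1})$. Summing over $t$ and using (7) gives $\sum_eB_e\le B+\log(1/\gamma)$.

*The evidence.* Fix $\sigma'$ and let $J=\{e:P_e\ne P'_e\}$. Let $\Delta_t$ be the divergence of the law of $(\Pi_{t-1},L^{(t)})$ under $\tilde{\mathbb P}$ from its law under $\mathbb P_{\sigma'}$. Replacing $\Pi_{t-1}$ by $\Pi_t$ does not change $\Delta_t$. We have $\Delta_1=A_1$, and data processing gives $\Delta_T\ge\log(1/\mathbb P_{\sigma'}(\mathcal E))$.

Pass from $(\Pi_t,X)$ to $(\Pi_t,Y)$ by replacing one coordinate at a time. Replace the pairs outside $J$ first, and then those in $J$ in increasing order. When $e$ is replaced, let $V_e$ consist of $\Pi_t$ and the current values of all other coordinates.

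Given $V_e$, let $a$ and $b$ be the laws of $X_e$ under $\tilde{\mathbb P}$ and $\mathbb P_{\sigma'}$. Let $\kappa$ be the kernel from $X_e$ to $Y_e$ under $\tilde{\mathbb P}$. Under $\mathbb P_{\sigma'}$, that kernel is $P'_e$. The replacement increases the divergence by
$$\mathbb E\big[D(a\kappa\|bP'_e)-D(a\|b)\big]\le\mathbb E\,G_{P'_e}(a,a\kappa).\tag{8}$$
Indeed, for every $\kappa'$ with $a\kappa'=a\kappa$, data processing gives $D(a\kappa\|bP'_e)\le D(a\|b)+D(\kappa'\|P'_e|a)$.

Define
$$f_e=\mathbb E\log\frac{\tilde{\mathbb P}(Y_e|V_e,X_e)}{P_e(Y_e|X_e)},\qquad \rho_e=\mathbb E\log\frac{\tilde{\mathbb P}(X_e|V_e,Y_e)}{P_e^{\leftarrow}(X_e|Y_e)}.$$
For $e\notin J$, the right side of (8) is at most $f_e$, by the definition of $G$. For $e\in J$, Lemma 2 bounds it by $(1+\epsilon)\Gamma(P_e\|P'_e)\rho_e+\Lambda f_e$.

Further conditioning can only increase $f_e$ and $\rho_e$. Adding all of $X$ to the conditioning in $f_e$ and applying the chain rule gives $\sum_ef_e\le F_t$. For $e\in J$, the pair $(V_e,Y_e)$ is a function of $(\Pi_t,Y,X_{>e})$, so $\rho_e\le B_{t,e}$. Hence
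$$\Delta_{t+1}-\Delta_t\le(1+\epsilon)\sum_{e\in J}\Gamma(P_e\|P'_e)B_{t,e}+\Lambda F_t .$$
Summing over $t$ and using (7) proves (6). ∎

### C.2 Proof of Theorem 2

By fixing its random bits, we may assume the algorithm is deterministic. At each time, record its state and the symbols it appends. The numbers of appended symbols can be chosen in at most $\binom{n+T}{n}$ ways, so we may take
$$B=ST\log2+n\log r+n\log\big(e(1+T/n)\big)\le(1-\epsilon+o(1))\frac{n\log n}{2\Gamma_*}.$$
The inequality uses $T/n\lesssim(\log n)/\Gamma_*$ and $(\log n)/\Gamma_*\to\infty$.

Let $\mathcal E_\sigma$ be the event that the output is the partition of $\sigma$, and let $\gamma_\sigma=\mathbb P_\sigma(\mathcal E_\sigma)$. Write $\sigma'\sim\sigma$ for the $n(r-1)$ assignments that differ from $\sigma$ at one node. An in-cluster pair changes kernel in $2(r-1)$ of them, and a cross-cluster pair changes kernel in two.

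For $\gamma_\sigma>0$, apply Theorem 3 with $\epsilon/4$ and average over $\sigma'\sim\sigma$. For large $n$,
$$\begin{aligned}
\frac1{n(r-1)}\sum_{\sigma'\sim\sigma}\log\frac1{\mathbb P_{\sigma'}(\mathcal E_\sigma)}
&\le\Big(1+\frac\epsilon4\Big)\frac{2\Gamma_*}{n}\Big(B+\log\frac1{\gamma_\sigma}\Big)+\Lambda\log\frac1{\gamma_\sigma}\\
&\le\Big(1-\frac\epsilon2\Big)\log n+(\Lambda+1)\log\frac1{\gamma_\sigma}.
\end{aligned}$$
Jensen's inequality gives
$$\sum_{\sigma'\sim\sigma}\mathbb P_{\sigma'}(\mathcal E_\sigma)\ge n^{\epsilon/2}\gamma_\sigma^{\Lambda+1},$$
which also holds when $\gamma_\sigma=0$.

Each outcome belongs to at most $r!$ of the events $\mathcal E_\sigma$. Exchanging the sums over $\sigma$ and $\sigma'$ therefore shows that the left side has average at most $r!$ over $\sigma$. By Jensen's inequality again, the success probability satisfies
$$\mathbb E_\sigma\gamma_\sigma\le\big(r!\,n^{-\epsilon/2}\big)^{1/(\Lambda+1)}.\qquad∎$$

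## D Proof of Corollary 1

In this section we evaluate $\Gamma(\mu\|\nu)$ for flipping edges. Take $\mathcal L=\{\pm1\}$, and write $\rho=1-2p=\tanh\beta_\mu$ and $1-2q=\tanh\beta_\nu$. The claimed value is $\sinh^2(\beta_\mu-\beta_\nu)$. It is symmetric in $\mu$ and $\nu$, so it also gives $\Gamma(\nu\|\mu)$ and $\Gamma_*$.

Let $a$ have mean $z\in(-1,1)$, so that $a\mu$ has mean $\rho z$. Regard $G$ and $R$ as functions of $z$. Both are even and vanish at zero.

Consider two laws of $(X,Y)$ with means $(z,\rho z)$:

- the law $a(x)\mu(y|x)$;
- the exponential tilt of $\pi(x)\nu(y|x)$ by a linear function of $(x,y)$.

Their log odds ratios are $4\beta_\mu$ and $4\beta_\nu$. Call their correlation coefficients $\tau_\mu$ and $\tau_\nu$. Explicitly, $\tau_\mu=\rho\sqrt{(1-z^2)/(1-\rho^2z^2)}$.

The function $G+D(a\|\pi)$ is the Cramér transform of $\pi(x)\nu(y|x)$, evaluated at $(z,\rho z)$. The Hessian of this transform is the inverse covariance matrix of the tilt. Since $D(a\|\pi)$ has second derivative $1/(1-z^2)$, we obtain
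$$G''=\frac{(\tau_\mu-\tau_\nu)^2}{(1-z^2)(1-\tau_\nu^2)},\qquad R''=\frac{1-\tau_\mu^2}{1-z^2}.$$
Consequently,
$$G''/R''=\sinh^2\big(\operatorname{artanh}\tau_\mu-\operatorname{artanh}\tau_\nu\big).\tag{9}$$
Letting $z\to0$ shows that $\Gamma(\mu\|\nu)\ge\sinh^2(\beta_\mu-\beta_\nu)$.

For the reverse inequality, move between the two laws through $2\times2$ tables with the same marginals. List the cells row by row as $(x_1,x_2,x_3,x_4)$, so the direction of motion is $(1,-1,-1,1)$. Let $M$ be the product of the four marginal probabilities, and let $e_3,e_4$ be the elementary symmetric polynomials of the cells.

The correlation and the quarter log odds ratio are
$$\tau=\frac{x_1x_4-x_2x_3}{\sqrt M},\qquad \beta=\frac14\log\frac{x_1x_4}{x_2x_3}.$$
Expanding gives $M(1-\tau^2)=e_3$. Along the segment, therefore,
$$(\operatorname{artanh}\tau)'=\frac{\sqrt M}{e_3},\qquad\beta'=\frac{e_3}{4e_4}.$$

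By the AM–GM inequality,
$$e_3=x_1x_2(x_3+x_4)+x_3x_4(x_1+x_2)\ge2\sqrt{e_4(x_1+x_2)(x_3+x_4)}.$$
Multiplying this by the corresponding inequality for columns gives $e_3^2\ge4e_4\sqrt M$. Hence $0<(\operatorname{artanh}\tau)'\le\beta'$, and (9) is at most $\sinh^2(\beta_\mu-\beta_\nu)$ for every $z$.

Integrating twice gives $G\le\sinh^2(\beta_\mu-\beta_\nu)R$ on $(-1,1)$. This extends to $z=\pm1$, because $R$ is continuous and $G$ is lower semicontinuous by Lemma 1(1). ∎
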